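# The Price of Prior-Independence in Geo-Indistinguishability

Claude

*Autonomous unpublished manuscript*

## Abstract

Geo-indistinguishability can be obtained by adding Laplace noise, which needs no knowledge about the user, or by designing a mechanism for a particular prior and a particular service. We determine, up to absolute constants, how much extra privacy budget the first approach needs in order to match the second.

We show that in $n$-dimensional Euclidean space, for every $0<\eta\le1$, Laplace noise with budget $O(\epsilon\sqrt n/\eta)$ can be remapped to match *every* $\epsilon$-geo-indistinguishable mechanism. At each location and for each radius $r$, the remapped report is at least as likely to fall within $(1+\eta)r$ as the competitor's report is to fall within $r$. The remapping uses only reports that are admissible for the competitor. Under this restriction, and for $n\ge2$, every mechanism defined on the whole space needs budget $\Omega(\epsilon\sqrt n/\eta)$. The constant in our upper bound is large, and we have not optimized it.

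For an arbitrary finite-dimensional norm, we find the exact threshold on the stretch of distances above which some finite budget suffices. It equals $1$ only for Euclidean norms. For traces of $m$ locations under the maximum metric, the budget overhead is $\Theta(m)$ at any fixed stretch greater than $3$.

## 1 Introduction

Location-based services (LBSs) can often work with an approximate position. Geo-indistinguishability, introduced by Andrés, Bordenabe, Chatzikokolakis and Palamidessi [1], makes the resulting protection precise: two locations at distance $d$ must produce each report with probabilities that agree up to a factor $e^{\epsilon d}$. The planar Laplace mechanism of [1] has this property and is the same for all users. Experiments in [1] suggested that it is the best of the mechanisms that do not depend on a prior.

As a running example, consider a commuter in Lisbon who queries an LBS from home, from the office and from a few stations. A mechanism designed for her can concentrate on these places and on the accuracy that her application needs. A courier in the same city would want a different mechanism. The natural question is whether one mechanism can serve every such user as well as a tailored one, and at what cost.

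On a line this costs nothing [12, 10]. For two or more counts it is impossible at equal budget, and Brenner and Nissim, who proved this, asked for a workable approximate notion [7]. We allow the common mechanism a larger budget, and we allow distances to be stretched by a factor $\alpha$. We allow no loss in probability:

> A mechanism is $(\alpha,\epsilon)$-universal if, for every $\epsilon$-geo-indistinguishable competitor, its output can be remapped so that at every location its error is stochastically at most $\alpha$ times the competitor's error.

A single remapping then matches the competitor, up to the stretch, for all priors, all monotone losses and all confidence levels. We call the least budget of such a mechanism, divided by $\epsilon$, the *price of prior-independence*.

**Contribution.** Throughout, the universal mechanism is defined on all of $\mathbb R^n$, and its remapping must respect the competitor's set of admissible reports.

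- In Euclidean dimension $n\ge2$, the price at stretch $1+\eta$ is $\Theta(\sqrt n/\eta)$ for $0<\eta\le1$, and Laplace noise attains it. In this sense the planar Laplace mechanism is, up to a constant factor in the budget, the best prior-independent mechanism.
- For every norm on $\mathbb R^n$, the price is finite when the stretch exceeds a geometric quantity $\rho\in[1,3]$, and infinite when the stretch is below $\rho$. We have $\rho=1$ exactly for Euclidean norms, which singles out the metric chosen in [1].
- For traces of $m$ locations under the maximum metric of [1], the price is $\Theta(m)$ at each fixed stretch above $3$. The lower bound holds however the noise is correlated along the trace, and even if only the expected error is to be matched within a constant factor.

These results determine orders of growth. The constant in the upper bounds is far too large to guide the choice of parameters in a deployment.

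**Road Map.** Section 2 reviews earlier notions of optimality and Section 3 defines universality. Section 4 constructs the remapping, and Section 5 draws the consequences for LBSs. Section 6 gives the lower bounds. Sections 7 and 8 contain related work and conclusions. The proofs are in the appendix.

## 2 Existing Notions of Optimality

**Optimality for one prior.** On a finite set of locations, the best mechanism for a given prior and loss is the solution of a linear program [4]. Scaling this approach to fine domains remains an active subject [18]. The solution generally changes when the prior or the loss changes.

**Optimality without a prior.** Laplace noise is optimal among noise-adding mechanisms for natural losses [15, 9]. Boedihardjo, Strohmer and Vershynin [3] describe the best worst-case expected error on a connected metric space through packing numbers. These benchmarks do not reflect what a tailored mechanism can do for our commuter, whose error may be far below the worst case.

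**Universal optimality.** Ghosh, Roughgarden and Sundararajan [12] proved that, for one count, geometric noise followed by a remapping is optimal for all priors and all monotone losses. There are counterparts for risk-averse users [13] and for continuous one-dimensional queries [10]. The property fails for histograms and for pairs of counts [7], and its scope under other metrics is studied in [11]. This line of work is the closest to ours.

**Remapping Laplace noise.** Chatzikokolakis, ElSalamouny and Palamidessi [8] follow the planar Laplace mechanism by a Bayesian remapping and observe large gains on real data.

An elementary guarantee is also available. Suppose that the competitor $K$ is defined on all of $\mathbb R^n$, and feed it a location perturbed by Laplace noise $\xi$ of budget $L>\epsilon$. Every output probability grows by a factor of at most
$$\mathbb E\,e^{\epsilon\|\xi\|}=(1-\epsilon/L)^{-n}.$$
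In the plane, this already approximates the expected error within $1+\eta$ when $L$ is a suitable multiple of $\epsilon/\eta$. However, the factor is bounded only when $L$ is of order $n\epsilon$. It also exceeds $1$ for every finite $L$, so this argument never preserves a confidence level. Our main theorem removes both limitations.

## 3 Universality

**Probabilistic model.** Fix a norm $\|\cdot\|$ on $\mathbb R^n$, and let $\mathcal B(x,r)$ be the closed ball with center $x$ and radius $r$. A mechanism $K$ on a set $\mathcal X\subseteq\mathbb R^n$ assigns a probability distribution $K(x)$ to each $x\in\mathcal X$. It is *$\epsilon$-geo-indistinguishable* if
$$K(x)(E)\le e^{\epsilon\|x-x'\|}K(x')(E)$$
for all $x,x'\in\mathcal X$ and all events $E$.

A *competitor* is such a mechanism whose reports lie in a Borel set $\mathcal A\subseteq\mathbb R^n$ of *admissible* reports, for instance grid points or stations. It needs to be private only on its own domain $\mathcal X$.

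The common mechanism $M$ is defined on all of $\mathbb R^n$, with outputs in an arbitrary measurable space. A *remapping* $H$ is a Markov kernel from that space to $\mathcal A$. The composition $H\circ M$ inherits the privacy level of $M$.

The *Laplace mechanism* $\mathit{Lap}_L$ reports $x+\xi$, where $\xi$ has density proportional to $e^{-L\|\xi\|}$. It is $L$-geo-indistinguishable by the triangle inequality. In the Euclidean plane it is the continuous mechanism of [1], and in general it is the $K$-norm mechanism of [14].

### 3.1 Definition

**Definition 3.1 (universality).** Let $\alpha\ge1$ and $\epsilon>0$. A mechanism $M$ on $\mathbb R^n$ is *$(\alpha,\epsilon)$-universal* if, for all $\mathcal X$ and $\mathcal A$ and every $\epsilon$-geo-indistinguishable $K$ from $\mathcal X$ to $\mathcal A$, there is a remapping $H$ into $\mathcal A$ such that
$$(H\circ M)(x)\big(\mathcal B(x,\alpha r)\big)\ \ge\ K(x)\big(\mathcal B(x,r)\big)\qquad\text{for all }x\in\mathcal X,\ r\ge0. \tag{1}$$
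The *price* $\mathsf P(\alpha)$ is the infimum of $L/\epsilon$ over all $L$-geo-indistinguishable, $(\alpha,\epsilon)$-universal mechanisms. It is infinite if there are none.

**A note on units.** A change in the unit of length multiplies $L$ and $\epsilon$ by the same factor. Hence the price does not depend on $\epsilon$, and we may take $\epsilon=1$ in proofs.

### 3.2 Characterization by loss functions

Condition (1) is the usual stochastic order, so it has the following standard reformulation.

**Observation 3.2.** Let $Z\sim K(x)$ and $Z'\sim(H\circ M)(x)$. Then (1) holds at $x$ for all $r$ if and only if
$$\mathbb E\,\ell\big(\|Z'-x\|/\alpha\big)\le\mathbb E\,\ell\big(\|Z-x\|\big)$$
for every nondecreasing $\ell:[0,\infty)\to[0,\infty)$.

The loss may depend on $x$, as in [12]. Averaging over $x$ covers every prior, and taking a supremum over $x$ covers the risk-averse users of [13].

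### 3.3 Other norms and location sets

A trace of $m$ planar locations is a point of $\mathbb R^{2m}$. The metric $d_\infty$ of [1] comes from the norm $\max_i|x_i|$, where $|\cdot|$ denotes Euclidean length. We therefore consider general norms, for which the following quantity is decisive.

For $v\neq0$ and a linear functional $g$ with $g(v)=1$, the map
$$T_{v,g}(p)=p-2g(p)v$$
is a reflection: it reverses $v$ and fixes the hyperplane $g=0$.

**Definition 3.3 (reflection constant).** With $\|T_{v,g}\|$ denoting the operator norm, put
$$\rho=\sup_{v\ne0}\ \min_{g:\,g(v)=1}\|T_{v,g}\|.$$

The Hahn–Banach theorem provides a $g$ of dual norm $1/\|v\|$, so $1\le\rho\le3$. For a Euclidean norm, orthogonal reflections give $\rho=1$.

## 4 A Remapping to Achieve Universality

Let $C=2^{31}$.

**Theorem 4.1.** Let the norm be Euclidean, $n\ge1$ and $0<\eta\le1$. If $L\ge C\epsilon\sqrt{n+1}/\eta$, then $\mathit{Lap}_L$ is $(1+\eta,\epsilon)$-universal.

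**Theorem 4.2.** Let the norm on $\mathbb R^n$ be arbitrary and $0<\eta\le1$. If $L\ge C\epsilon n/\eta$, then $\mathit{Lap}_L$ is $((1+\eta)\rho,\epsilon)$-universal.

Both theorems use the same construction.

(a) We summarize the competitor by one measure on its reports.

(b) We draw two candidates from this measure, favoring those near the noisy location.

(c) We choose between the candidates by a randomized duel.

Enlarging $\epsilon$ only adds competitors, so we assume equality in the hypothesis on $L$ and choose units with $\epsilon=1$. We use the following parameters.

| Case | $\sigma$ | $R$ |
|---|---|---|
| Euclidean (Theorem 4.1) | $\sqrt{n+1}/L$ | $\sqrt{n+1}/32$ |
| General (Theorem 4.2) | $n/L$ | $1/32$ |

In both cases $\sigma=\eta/C$, and the target stretch is $\alpha=(1+\eta)\rho$.

### 4.1 A measure for the competitor

**Lemma 4.3.** For every $1$-geo-indistinguishable $K$ from a nonempty $\mathcal X$ to $\mathcal A$, there is a measure $w$ on $\mathcal A$ such that, for all $x\in\mathcal X$,
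$$e^{-\|z-x\|}\,w(dz)\ \le\ K(x)(dz)\ \le\ e^{\|z-x\|}\,w(dz). \tag{2}$$

The remapping depends on $K$ only through $w$.

### 4.2 Drawing two candidates

Put
$$\psi(v)=\frac R\sigma\Big(\sqrt{R^2+\|v\|^2}-R\Big),\qquad \nu_y(dz)\propto e^{-\psi(y-z)}\,w(dz).$$
The function $\psi$ is quadratic near the origin and has slope $R/\sigma>1$ at infinity. By (2), $\nu_y$ is therefore a well-defined probability distribution.

### 4.3 The duel

For each $v\ne0$, the functionals $g$ with $g(v)=1$ and $\|T_{v,g}\|\le\rho$ form a nonempty compact convex set. Let $g_v$ be its element of least Euclidean length. This choice is Borel and satisfies $g_{-v}=-g_v$. Define
$$s_y(u,z)=\operatorname{sign}\,g_{z-u}\Big(\frac{u+z}2-y\Big),\qquad s_y(u,u)=0 .$$
Then $s_y(u,z)=-s_y(z,u)$. In the Euclidean case, $s_y(u,z)=1$ exactly when $y$ is closer to $u$ than to $z$.

> **The remapping $H$.** *Input:* the noisy location $y$.
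>
> 1. Draw $U$ and $U'$ independently from $\nu_y$.
> 2. Return $U$ with probability $\frac12+\frac16s_y(U,U')$, and $U'$ otherwise.

The two steps work at different scales. By (2), the competitor can change the odds of a report at distance $d$, against a nearer one, by a factor of at most $e^{2d}$. The weights $e^{-\psi}$ outdo this when $d$ is large. When $d$ is small their gain is only quadratic in $d$, and the duel supplies the missing linear gain. The main difficulty is that both steps use the same noisy location.

In the Euclidean case, the weights are affected by the noise at the scale of a single coordinate, about $\sqrt n/L$, although the noise vector has length about $n/L$. This is why a budget of order $\sqrt n$ is enough.

## 5 Enhancing LBSs without a Prior

We return to the commuter. In [1], an application retrieves points of interest within radius $\mathit{rad}_R$ of the report. It is *$(c,\mathit{rad}_I)$-accurate* if, at every location, this area covers the user's area of interest, of radius $\mathit{rad}_I$, with probability at least $c$. The *service quality loss* (SQL) is the expected distance between the location and the report under a prior.

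**Corollary 5.1.** Consider the Euclidean plane, with $0<\eta\le1$ and $L\ge\sqrt3\,C\epsilon/\eta$. For every $\epsilon$-geo-indistinguishable $K$ from $\mathcal X$ to $\mathcal A$, a single remapping of $\mathit{Lap}_L$ into $\mathcal A$ has all of the following properties on $\mathcal X$.

1. If $K$ is $(c,\mathit{rad}_I)$-accurate with $\mathit{rad}_R=\mathit{rad}_I+r$, where $r\ge0$, then the remapped mechanism is $(c,\mathit{rad}_I)$-accurate with $\mathit{rad}_R=\mathit{rad}_I+(1+\eta)r$.
2. At each location, it reports the exact location with at least the probability that $K$ does.
3. For every prior, its SQL is at most $1+\eta$ times that of $K$.

The first two items are instances of (1), and the third follows from Observation 3.2.

When $\mathcal X$ and $\mathcal A$ are finite, the user does not need to find $K$ or run our remapping. The Bayesian remapping of [8] minimizes her expected loss among all remappings into $\mathcal A$. Its SQL is therefore within $1+\eta$ of the optimum of the linear program of [4] at budget $\epsilon$. The privacy level she obtains is $L$.

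## 6 Comparison with Other Mechanisms

We now ask whether another prior-independent mechanism could do better. In this section $M$ is any $L$-geo-indistinguishable mechanism on all of $\mathbb R^n$, with $L<\infty$. It need not add noise or have any symmetry.

**Comparing the budget for a given stretch.**

**Theorem 6.1.** Let the norm be Euclidean, $n\ge2$ and $0<\eta\le1$. If $M$ is $(1+\eta,\epsilon)$-universal, then $L\ge\epsilon\sqrt n/(16\eta)$. Consequently
$$\frac{\sqrt n}{16\,\eta}\ \le\ \mathsf P(1+\eta)\ \le\ \frac{C\sqrt{n+1}}{\eta},\qquad \mathsf P(1)=\infty .$$

**Comparing the stretch for an unlimited budget.**

**Theorem 6.2.** For every norm on $\mathbb R^n$, the price $\mathsf P(\alpha)$ is infinite if $1\le\alpha<\rho$ and finite if $\alpha>\rho$. Moreover, $\rho=1$ if and only if the norm comes from an inner product. In the Manhattan plane, $\rho=\sqrt2$.

Thus, for every norm, Laplace noise comes arbitrarily close to the best stretch that any mechanism can achieve.

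**Comparing the SQL only.** The two theorems above use the requirement that remapped reports be admissible. The dependence on the dimension persists if we drop this requirement and compare only expected errors.

**Theorem 6.3.** Let $\gamma\ge1$. Suppose that, for every prior uniform on two points and every $\epsilon$-geo-indistinguishable competitor $K$ on $\mathbb R^n$, some remapping of $M$ into $\mathbb R^n$ has SQL at most $\gamma$ times that of $K$. Then
$$L\ge\frac{\epsilon\sqrt n}{2\ln(4\gamma)}\ \text{ in Euclidean space},\qquad L\ge\frac{\epsilon\, m}{2\ln(4\gamma)}\ \text{ for traces of $m$ locations under }d_\infty .$$

An $(\alpha,\epsilon)$-universal mechanism satisfies this hypothesis with $\gamma=\alpha$. Since $\rho\le3$, Theorems 4.2 and 6.3 give $\mathsf P(\alpha)=\Theta(m)$ for traces, for each fixed $\alpha>3$.

Andrés et al. suggested perturbing a trace as a whole in order to improve on the linear growth of the budget. Theorem 6.3 shows that linear growth is unavoidable for a mechanism that must be competitive under every prior.

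## 7 Related Work

Section 2 discussed the closest results. Here we record the origins of the tools and two further connections.

Comparing an uninformed method that has extra resources with an informed optimum follows the idea of resource augmentation [20]. The proof of Lemma 4.3 is a McShane-type envelope. Such envelopes were used to extend private mechanisms by Borgs, Chayes, Smith and Zadik [5]. The distribution $\nu_y$ has the form of a tempered posterior, or of the exponential mechanism [17].

Pairwise tests are a classical tool in hypothesis selection. A factor $3$ also appears there, and it is optimal when the output must be one of the given hypotheses [6]. The characterization of inner-product norms by isometric reflections is classical [2], and we include its short proof.

The predictive mechanism of [19] saves budget on traces by using a prediction function suited to the user's movements. It does not aim to compete under every prior, so it is consistent with Theorem 6.3.

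Finally, an $\epsilon$-differentially private mechanism that sees a database only through the counts of $n$ unconstrained binary attributes is a competitor for the maximum norm on an integer box. Theorem 4.2 therefore gives an approximate form of universal optimality for the bundles of counts considered in [7]. Our lower bounds assume a continuous domain, and we do not claim them for that setting.

## 8 Conclusion and Future Work

We have shown that Laplace noise can stand in for every $\epsilon$-geo-indistinguishable mechanism in Euclidean space, at stretch $1+\eta$ and with no loss in probability. For $n\ge2$ and remappings into the admissible set, its budget overhead $\Theta(\sqrt n/\eta)$ is optimal. No non-Euclidean norm allows a stretch arbitrarily close to $1$.

Three questions remain open. The first is the true constant in the plane. The second is the order of the price for other norms, notably $\ell_1$ in high dimension. The third is whether the dependence on $\eta$ improves when the remapping may leave the admissible set.

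## References

[1] M. E. Andrés, N. E. Bordenabe, K. Chatzikokolakis, C. Palamidessi. Geo-indistinguishability: differential privacy for location-based systems. CCS 2013.

[2] D. Amir. *Characterizations of Inner Product Spaces.* Birkhäuser, 1986.

[3] M. Boedihardjo, T. Strohmer, R. Vershynin. Metric geometry of the privacy-utility tradeoff. arXiv:2405.00329.

[4] N. E. Bordenabe, K. Chatzikokolakis, C. Palamidessi. Optimal geo-indistinguishable mechanisms for location privacy. CCS 2014.

[5] C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. arXiv preprint, 2018.

[6] O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. COLT 2019.

[7] H. Brenner, K. Nissim. Impossibility of differentially private universally optimal mechanisms. FOCS 2010.

[8] K. Chatzikokolakis, E. ElSalamouny, C. Palamidessi. Efficient utility improvement for location privacy. PoPETs 2017.

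[9] E. ElSalamouny, S. Gambs. Optimal noise functions for location privacy on continuous regions. arXiv:1805.09571.

[10] N. Fernandes, A. McIver, C. Morgan. The Laplace mechanism has optimal utility for differential privacy over continuous queries. LICS 2021.

[11] N. Fernandes, A. McIver, C. Palamidessi, M. Ding. Universal optimality and robust utility bounds for metric differential privacy. CSF 2022.

[12] A. Ghosh, T. Roughgarden, M. Sundararajan. Universally utility-maximizing privacy mechanisms. STOC 2009.

[13] M. Gupte, M. Sundararajan. Universally optimal privacy mechanisms for minimax agents. PODS 2010.

[14] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.

[15] F. Koufogiannis, S. Han, G. J. Pappas. Optimality of the Laplace mechanism in differential privacy. arXiv preprint, 2015.

[16] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

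[17] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[18] C. Qiu. Interpolation-based optimization for enforcing $\ell_p$-norm metric differential privacy in continuous and fine-grained domains. arXiv:2601.09946.

[19] K. Chatzikokolakis, C. Palamidessi, M. Stronati. A predictive differentially-private mechanism for mobility traces. PETS 2014.

[20] D. Sleator, R. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 1985.

[21] E. Stein, G. Weiss. *Introduction to Fourier Analysis on Euclidean Spaces.* Princeton, 1971.

## Appendix A. Results from Section 4

We keep the normalization of Section 4, so that $\epsilon=1$, $\sigma=\eta/C$ and $\alpha=(1+\eta)\rho$. For $d\ge0$ write $\hat d=\min(d,R)$.

**Proof of Lemma 4.3.** Let $x_1,x_2,\dots$ be dense in $\mathcal X$. Each $K(x)$ has a density $k_x$ with respect to $K(x_1)$. Let $w$ have density
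$$\omega(z)=\sup_i k_{x_i}(z)\,e^{-\|z-x_i\|}.$$
Fix $x\in\mathcal X$. For almost every $z$ and all $i$,
$$e^{-\|x-x_i\|}k_x(z)\le k_{x_i}(z)\le e^{\|x-x_i\|}k_x(z).$$
The right inequality and the triangle inequality give $\omega(z)\le k_x(z)e^{\|z-x\|}$. The left inequality, along points $x_i$ tending to $x$, gives $\omega(z)\ge k_x(z)e^{-\|z-x\|}$. ∎

### A.1 The fluctuation of the weights

**Lemma A.1.** In the Euclidean case, every coordinate of $\xi$ has variance $\sigma^2$. If $\Phi$ is $\kappa$-Lipschitz, $\kappa\le L/2$ and $\mathbb E\,\Phi(\xi)=0$, then $\mathbb E\,e^{\Phi(\xi)}\le e^{2\sigma^2\kappa^2}$.

*Proof.* We use two standard facts. The characteristic function of $\xi$ is $(1+|t|^2/L^2)^{-(n+1)/2}$ [21, Chapter I]. A centered $\kappa$-Lipschitz function of a standard Gaussian vector has exponential moment at most $e^{\kappa^2/2}$ [16].

By the first fact, $\xi$ has the law of $|G'|\,G/L$, where $G\in\mathbb R^n$ and $G'\in\mathbb R^{n+1}$ are independent standard Gaussian vectors. This gives the variance.

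Let $\bar\Phi(G')=\mathbb E[\Phi(\xi)\mid G']$. This function is centered, and it is Lipschitz with constant $\kappa\,\mathbb E|G|/L\le\kappa\sigma$. Apply the second fact to $G$, then Cauchy–Schwarz, and then the second fact to $G'$:
$$\mathbb E\,e^{\Phi}\le\mathbb E\,e^{\bar\Phi+\kappa^2|G'|^2/(2L^2)}\le e^{\sigma^2\kappa^2}\Big(1-\frac{2\kappa^2}{L^2}\Big)^{-(n+1)/4}\le e^{2\sigma^2\kappa^2}.$$
The last step uses $-\ln(1-t)\le2t$ for $0\le t\le1/2$. ∎

**Lemma A.2.** In both cases there is a convex nondecreasing function $\Psi$ on $[0,\infty)$, with $\Psi(0)=0$, for which the following holds. For $v\in\mathbb R^n$ and $d=\|v\|$, put
$$\varphi_v(\xi)=\Psi(d)+\psi(\xi)-\psi(\xi-v),\qquad h(d)=e^{24\hat d+256\hat d^2}-1 .$$
Then
$$\Psi(d)\ge\frac{d\,\hat d}{32\sigma},\qquad \mathbb E\,e^{4|\varphi_v(\xi)|}\le1+h(d). \tag{3}$$

*Proof in the Euclidean case.* Set $\Psi(|v|)=\mathbb E[\psi(\xi-v)-\psi(\xi)]$, which is well defined by rotation invariance. The right side is convex and even in $v$. Hence $\Psi$ is convex and nondecreasing, and $\Psi(0)=\Psi'(0)=0$.

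The eigenvalues of the Hessian of $\psi$ at a point $p$ lie between $\sigma^{-1}(1+|p|^2/R^2)^{-3/2}$ and $\sigma^{-1}$. They are therefore at least $1/(12\sigma)$ when $|p|\le2R$. Since $\mathbb E|\xi|^2=n\sigma^2\le R^2/4$, we have $|\xi|\le R$ with probability at least $3/4$. Thus $\Psi''\ge1/(16\sigma)$ on $[0,R]$. This proves the first bound for $d\le R$. For $d>R$ it follows from $\Psi(d)\ge(d/R)\Psi(R)$.

The function $\varphi_v$ is centered. By the Hessian bound and $|\nabla\psi|\le R/\sigma$, it is Lipschitz with constant $\kappa=2\hat d/\sigma\le L/16$. Lemma A.1 gives
$$\mathbb E\,e^{t\varphi_v}\le e^{8t^2\hat d^2}\qquad(|t|\le8).$$
Letting $t\to0$ yields $\mathbb E\,\varphi_v^2\le16\hat d^2$, and taking $t=\pm8$ yields $\mathbb E\,e^{8|\varphi_v|}\le2e^{512\hat d^2}$. By $e^t\le1+te^t$ and Cauchy–Schwarz,
$$\mathbb E\,e^{4|\varphi_v|}\le1+16\sqrt2\,\hat d\,e^{256\hat d^2}\le e^{24\hat d+256\hat d^2}.$$

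*Proof in the general case.* Define $\Psi$ by $\Psi(\|v\|)=\psi(v)$. Then
$$\Psi(d)=\frac R\sigma\cdot\frac{d^2}{\sqrt{R^2+d^2}+R}\ge\frac{d\,\hat d}{3\sigma}.$$
The derivative $\Psi'$ is increasing and concave, with $\Psi'(0)=0$ and $\Psi'(d)\le\hat d/\sigma$.

Let $p\le q$ be the numbers $\|\xi\|$ and $d$ in increasing order. Since $\|\xi-v\|\in[q-p,q+p]$,
$$|\varphi_v|\le p\,\Psi'(2q)+\Psi(p)\le3p\,\Psi'(q)\le3q\,\Psi'(p).$$
One of the last two expressions equals $3\|\xi\|\Psi'(d)$, so $|\varphi_v|\le3\|\xi\|\hat d/\sigma$.

The variable $\|\xi\|$ has the gamma distribution with shape $n$ and rate $L=n/\sigma$. As $12\hat d\le1/2$,
$$\mathbb E\,e^{4|\varphi_v|}\le(1-12\hat d/n)^{-n}\le e^{24\hat d}.\qquad∎$$

### A.2 The gain of the duel

**Lemma A.3.** Let $\|u-x\|\le r$ and $d=\|z-x\|>\alpha r$. Then
$$\mathbb E\,s_{x+\xi}(u,z)\ge b(d):=\tfrac1{32}\min(1,Cd).$$

*Proof.* Put $v=z-u$, $g=g_v$ and $\tau=g\big(\frac{u+z}2-x\big)$. Since $g(x-u)=\frac12-\tau$, we have
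$$T_{v,g}(x-u)=x-z+2\tau v .$$
The convex function $N(t)=\|x-z+tv\|$ therefore satisfies
$$N(0)=d,\qquad N(1)\le r<d,\qquad N(2\tau)\le\rho r<d .$$
It follows that $0$ is not between $2\tau$ and $1$, so $\tau>0$. The triangle inequality then gives
$$2\tau\|v\|\ge d-\rho r\ge\eta d/2 .$$
Writing $\|g\|_*$ for the dual norm, we also have $2\|v\|\,\|g\|_*=\|I-T_{v,g}\|\le4$. Hence $\tau/\|g\|_*\ge\eta d/8$.

Let $\zeta=g(\xi)/\|g\|_*$. It satisfies $\mathbb E|\zeta|\le\sigma$, by Lemma A.1 in the Euclidean case and by $\mathbb E\|\xi\|=\sigma$ in the general case. Its density is even, and it is log-concave because marginals of log-concave densities are log-concave. So $t\mapsto\Pr(|\zeta|<t)$ is concave on $[0,\infty)$. By Markov's inequality this function is at least $1/2$ at $t=2\sigma$. Therefore
$$\mathbb E\,s_{x+\xi}(u,z)=\Pr\Big(|\zeta|<\frac{\tau}{\|g\|_*}\Big)\ge\frac12\min\Big(1,\frac{\eta d}{16\sigma}\Big)\ge b(d).\qquad∎$$

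The next lemma shows that the two gains together outweigh the fluctuation at every distance.

**Lemma A.4.** Let $\Gamma(d)=\exp\big(\eta\Psi(d)/2-2d\big)$. For every $d>0$,
$$(1+3h(d))^2\le\Gamma(d)+b(d)/6 . \tag{4}$$
In particular, $\Gamma(d)\ge1/2$.

*Proof.* The left side is at most $(1+h(d))^6=\exp(144\hat d+1536\hat d^2)$. By (3), $\Gamma(d)\ge\exp(2^{25}d\hat d-2d)$.

If $d\ge2^{-16}$, then also $\hat d\ge2^{-16}$, so $2^{25}d\hat d\ge2^8d+2^{24}\hat d^2$. In this case $\Gamma(d)$ alone bounds the left side.

If $d<2^{-16}$, the left side is at most $e^{145d}\le1+290d$. The right side is at least $1-2d+2^{16}d/192\ge1+339d$.

Finally, (4) and $b\le1$ give $\Gamma\ge5/6$. ∎

### A.3 Proof of Theorems 4.1 and 4.2

Fix $x\in\mathcal X$ and $r\ge0$, and let $y=x+\xi$. Divide the admissible reports into a near set, a far set and the remaining ring:
$$A=\{z\in\mathcal A:\|z-x\|\le r\},\qquad F=\{z\in\mathcal A:\|z-x\|>\alpha r\}.$$
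If $w(A)=0$, then $K(x)(A)=0$. If $w(F)=0$, the output never lies in $F$. In either case (1) holds, so assume that both sets have positive measure. We prove
$$\Pr(\text{output}\in F)\le\frac{K(x)(F)}{K(x)(A)+K(x)(F)}. \tag{5}$$
This implies (1), because the right side is at most $1-K(x)(A)$.

**Step 1: removing the ring.** Fix $y$. Let $q$ be the $\nu_y$-mass of the ring, and let $\bar\nu_y$ be $\nu_y$ conditioned on $A\cup F$. Put
$$\bar f=\bar\nu_y(F),\qquad \bar s=\int_A\int_Fs_y(u,z)\,\bar\nu_y(dz)\,\bar\nu_y(du),$$
and note that $\bar s\le\bar f$. By antisymmetry of $s_y$,
$$\begin{aligned}
\Pr(\text{output}\in F\mid y)&=\nu_y(F)-\frac13\int_{\mathcal A\setminus F}\int_Fs_y(u,z)\,\nu_y(dz)\,\nu_y(du)\\
&\le(1-q)\Big(1+\frac q3\Big)\bar f-\frac{(1-q)^2}3\,\bar s\\
&\le\Big(1-\frac{2q}3\Big)\bar f-\frac{\bar s}3+\frac{2q}3\bar f\ =\ \bar f-\frac{\bar s}3 .
\end{aligned}$$
The last expression is the probability of an output in $F$ when both candidates are drawn from $\bar\nu_y$.

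It thus suffices to prove (5) for this modified experiment. Call its law $P$, and let $E_A$ and $E_F$ be the complementary events that its output lies in $A$ and in $F$. Our goal becomes
$$\frac{P(E_F)}{P(E_A)}\le\frac{K(x)(F)}{K(x)(A)}. \tag{6}$$

**Step 2: a reference experiment.** Let $\nu$ be the distribution on $A\cup F$ proportional to $e^{-\Psi(\|z-x\|)}w(dz)$. It can be normalized by (2) and (3). Write $a=\nu(A)$ and $f=\nu(F)=1-a$.

We abbreviate $h(\|z-x\|)$ to $h(z)$, and likewise for $b$ and $\Gamma$. Let $\bar h,\bar b,\bar\Gamma$ be the means of these functions under $\nu$ conditioned on $F$.

In the reference experiment $P_0$, the candidates $U,U'$ are drawn from $\nu$, independently of each other and of $\xi$. The duel is unchanged. By Lemma A.3, $P_0(E_F)\le f-af\bar b/3$. Hence
$$\frac{P_0(E_F)}{P_0(E_A)}\le\frac fa\cdot\frac{1-a\bar b/3}{1+f\bar b/3}\le\frac fa\cdot\frac1{1+\bar b/3}. \tag{7}$$

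**Step 3: the dependence between the candidates and the duel.** By the definition of $\varphi$,
$$\bar\nu_y(dz)=\frac{e^{\varphi_{z-x}(\xi)}}{W}\,\nu(dz),\qquad W=\int e^{\varphi_{z-x}(\xi)}\,\nu(dz).$$
So $P$ has density $\Lambda=e^{\varphi_{U-x}+\varphi_{U'-x}}/W^2$ with respect to $P_0$.

Jensen's inequality gives $W^{\pm2}\le\int e^{2|\varphi_{z-x}|}\,\nu(dz)$. By the inequality of arithmetic and geometric means, both $\Lambda$ and $1/\Lambda$ are at most
$$J=\tfrac14e^{4|\varphi_{U-x}|}+\tfrac14e^{4|\varphi_{U'-x}|}+\tfrac12\int e^{4|\varphi_{z-x}|}\,\nu(dz).$$
We claim that, for $E=E_A$ and for $E=E_F$,
$$\mathbb E_0[J\mid E]\le1+3\bar h. \tag{8}$$

Since $h$ is nondecreasing, $h(z)\le\bar h$ on $A$, and hence $\int h\,d\nu\le\bar h$.

Fix $U$ and $U'$. As a function of $\xi$, the probability of $E$ is constant if the candidates lie in the same set, and it lies in $[1/3,2/3]$ otherwise. Conditioning on $E$ therefore multiplies the density of $\xi$ by at most $2$. As $J\ge1$, the bound (3) gives
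$$\mathbb E_0[J-1\mid U,U',E]\le\tfrac12h(U)+\tfrac12h(U')+\bar h .$$

Next, for $z\in F$, the probability $P_0(E\mid U=z)$ lies in $[a/3,\,2a/3]$ if $E=E_A$, and in $[f+a/3,\,f+2a/3]$ if $E=E_F$. It varies over $F$ by a factor of at most $2$. Thus $\mathbb E_0[h(U)\mid E,\,U\in F]\le2\bar h$, and so $\mathbb E_0[h(U)\mid E]\le2\bar h$. The same holds for $U'$, and (8) follows.

Applying (8) to $E_F$, and applying it together with Jensen's inequality to $E_A$, we obtain
$$P(E_F)\le(1+3\bar h)\,P_0(E_F),\qquad P(E_A)\ge\frac{P_0(E_A)}{\mathbb E_0[1/\Lambda\mid E_A]}\ge\frac{P_0(E_A)}{1+3\bar h}. \tag{9}$$

**Step 4: comparison with the competitor.** For $z\in F$, the distance $d=\|z-x\|$ exceeds $(1+\eta)r$. Convexity of $\Psi$ gives
$$\Psi(d)-\Psi(r)\ge(1-r/d)\,\Psi(d)\ge\eta\Psi(d)/2 .$$
Using (2), the monotonicity of $\Psi$ and $r\le d$,
$$\frac{K(x)(F)}{K(x)(A)}\ge\frac{\int_Fe^{\Psi(d)-d}\,d\nu}{a\,e^{\Psi(r)+r}}\ge\frac fa\,\bar\Gamma. \tag{10}$$
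In particular $\bar\Gamma$ is finite. By Jensen's inequality and Lemma A.4,
$$(1+3\bar h)^2\le\bar\Gamma+\bar b/6\le\bar\Gamma\,(1+\bar b/3).$$
Combining this with (7), (9) and (10),
$$\frac{P(E_F)}{P(E_A)}\le\frac fa\cdot\frac{(1+3\bar h)^2}{1+\bar b/3}\le\frac fa\,\bar\Gamma\le\frac{K(x)(F)}{K(x)(A)}.$$
This is (6). The remapping depends on neither $x$ nor $r$, so both theorems follow. ∎

## Appendix B. Results from Section 6

We take $\epsilon=1$. Let $M$ be $L$-geo-indistinguishable on $\mathbb R^n$, and put $\mu=M(0)$.

### B.1 Mechanisms are locally linear

For rational $x$, let $f_x$ be a density of $M(x)$ with respect to $\mu$, with $f_0=1$. Outside one null set of outputs $y$, the map $x\mapsto\ln f_x(y)$ is $L$-Lipschitz on $\mathbb Q^n$. Extend it to $\mathbb R^n$ by continuity. By bounded convergence, $f_x$ is then a density of $M(x)$ for every $x$.

Call $x$ *regular* if $\ln f_\cdot(y)$ is differentiable at $x$ for $\mu$-almost every $y$. By the theorems of Rademacher and Fubini, almost every $x$ is regular. At a regular point the derivative $S_x=S_x(y)$ is a linear functional of dual norm at most $L$. For each fixed $p$, bounded convergence gives
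$$\int\big|f_{x+\delta p}-f_x-\delta f_x\,S_x(p)\big|\,d\mu=o(\delta)\qquad(\delta\to0). \tag{11}$$

Write $\mathbb E_x$ for expectation under $M(x)$. For $v\neq0$, put
$$\Omega_v=\{p:\ \alpha\|p-v\|<\|p+v\|\}.$$
This set is open, contains $v$, and is disjoint from $-\Omega_v$.

**Lemma B.1.** Let $M$ be $(\alpha,1)$-universal and let $x$ be regular. Let $Q_+\subset\Omega_v$ and $Q_-\subset-\Omega_v$ be nonempty finite sets at distance $\Delta$ from each other. If $\bar p_+$ and $\bar p_-$ lie in their respective convex hulls, then
$$\mathbb E_x\big|S_x(\bar p_+-\bar p_-)\big|\ge\Delta/4 .$$

*Proof.* For $0<\delta\le1/\Delta$, take
$$\mathcal X=x+\delta(Q_+\cup Q_-),\qquad \mathcal A=\{x-\delta v,\ x+\delta v\}.$$
On $x+\delta Q_\pm$, let $K$ report $x+\delta v$ with probability $\frac12\pm\delta\Delta/8$. This mechanism is $1$-geo-indistinguishable, because $(1+t/4)/(1-t/4)\le e^t$ for $0\le t\le1$.

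Let $\chi_\delta(y)$ be the probability that the remapping in Definition 3.1 returns $x+\delta v$. At each location, apply (1) with $r$ equal to the distance to the nearer report. By the definition of $\Omega_v$, the ball of radius $\alpha r$ misses the other report. Hence
$$\mathbb E_{x+\delta p}\,\chi_\delta\ge\tfrac12+\tfrac{\delta\Delta}8\quad(p\in Q_+),\qquad \mathbb E_{x+\delta p}\,\chi_\delta\le\tfrac12-\tfrac{\delta\Delta}8\quad(p\in Q_-).$$
Take convex combinations and subtract. By (11) and $0\le\chi_\delta\le1$,
$$\delta\Delta/4\le\delta\,\mathbb E_x\big|S_x(\bar p_+-\bar p_-)\big|+o(\delta).$$
Divide by $\delta$ and let $\delta\to0$. ∎

### B.2 Proof of Theorem 6.1

Fix a regular $x$. For an orthonormal basis we have $\sum_i\mathbb E_xS_x(e_i)^2\le L^2$. So some basis vector $e$ satisfies $\mathbb E_x|S_x(e)|\le L/\sqrt n$. Let $e'$ be another basis vector, put $t=\min(1,2\eta)$, and take
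$$\alpha=1+\eta,\qquad v=e,\qquad Q_+=\{te+e',\ te-e'\},\qquad Q_-=\{-te\}.$$

Since $(1+\eta)(1-t)<1+t$, we have $Q_-\subset-\Omega_e$. For $p\in Q_+$,
$$\frac{|p+e|^2}{|p-e|^2}=1+\frac{4t}{2-2t+t^2}.$$
This ratio is at least $1+4\eta$ when $\eta\le1/2$, and it equals $5$ otherwise. In both cases it exceeds $(1+\eta)^2$, so $Q_+\subset\Omega_e$.

The two sets are at distance at least $1$. Lemma B.1 with $\bar p_\pm=\pm te$ gives $2tL/\sqrt n\ge1/4$, and hence $L\ge\sqrt n/(16\eta)$.

The upper bound on the price is Theorem 4.1. A $(1,1)$-universal mechanism would be $(1+\eta,1)$-universal for every $\eta>0$, so $\mathsf P(1)=\infty$. ∎

### B.3 Proof of Theorem 6.2

**The threshold.** Finiteness for $\alpha>\rho$ follows from Theorem 4.2. Conversely, let $M$ be $(\alpha,1)$-universal, and fix $v\ne0$.

The convex hull of $\Omega_v$ does not contain $0$. Otherwise $0$ would lie in the convex hull of a finite set $Q_+\subset\Omega_v$, and Lemma B.1 with $Q_-=-Q_+$ and $\bar p_\pm=0$ would give $0\ge\Delta/4>0$.

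This convex hull is open, so some linear functional $g$ is positive on $\Omega_v$. Normalize it so that $g(v)=1$. If $g(p)=0$, then $p\notin\Omega_v$, which means
$$\|T_{v,g}(p-v)\|=\|p+v\|\le\alpha\|p-v\|.$$
Every vector is either fixed by $T_{v,g}$ or a multiple of such a $p-v$. Hence $\|T_{v,g}\|\le\alpha$. Since $v$ was arbitrary, $\rho\le\alpha$.

**Norms with $\rho=1$.** Inner-product norms have $\rho=1$. Conversely, suppose that $\rho=1$. Every $v\ne0$ is then reversed by a reflection of norm $1$. Such a reflection is its own inverse, so it is an isometry.

The linear isometries form a compact group, and therefore preserve some inner product. For this inner product, our reflections are orthogonal, and every orthogonal reflection occurs among them. Any two distinct vectors of equal Euclidean length are exchanged by an orthogonal reflection, so they have equal norm. The norm is thus a multiple of the Euclidean length.

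**The Manhattan plane.** This plane is isometric to $\mathbb R^2$ with the maximum norm. There, orthogonal reflections have operator norm at most $\sqrt2$, so $\rho\le\sqrt2$.

Take $v=(1,t)$ with $t=\sqrt2-1$. The functionals with $g(v)=1$ have the form $g=(1-ct,\,c)$, and
$$\|T_{v,g}\|=|1-2ct|+2\max\big(|c|,\ t\,|1-ct|\big).$$
This function of $c$ is convex. At $c=t/(1+t^2)$ its left derivative is $-2t-2t^2<0$ and its right derivative is $2-2t>0$. Its minimum is therefore $(1+2t-t^2)/(1+t^2)=\sqrt2$. ∎

### B.4 Proof of Theorem 6.3

Let $D=2\ln(4\gamma)$, and consider the uniform prior on any two points $p,p'$ at distance $D$. The function
$$t(x)=\tfrac12\big(\|x-p\|-\|x-p'\|\big)$$
is $1$-Lipschitz. So the mechanism that reports $p'$ with probability $1/(1+e^{-t(x)})$, and $p$ otherwise, is $1$-geo-indistinguishable on $\mathbb R^n$. Its SQL is at most $De^{-D/2}=D/(4\gamma)$.

By hypothesis, some remapping of $M$ has SQL at most $D/4$. Every report $z$ satisfies $\|z-p\|+\|z-p'\|\ge D$, so this SQL is at least $\frac D2\int\min(f_p,f_{p'})\,d\mu$. Therefore
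$$\int|f_p-f_{p'}|\,d\mu\ge1\qquad\text{whenever }\|p-p'\|=D. \tag{12}$$

Let $e_1,\dots,e_k$ be unit vectors all of whose signed sums have norm at most $\beta$. At regular points put $j_i(x)=\mathbb E_x|S_x(e_i)|$. Since $S_x$ has dual norm at most $L$,
$$\sum_i j_i(x)\le L\beta .$$
Integrating along a segment and using (12), we get, for almost every $p$ and each $i$,
$$1\le\int_0^Dj_i(p+se_i)\,ds .$$
Integrate this over $p\in[-N,N]^n$ and sum over $i$. All the segments lie in $[-N-c,N+c]^n$ for some $c$ independent of $N$, so
$$k\,(2N)^n\le D\,L\beta\,(2N+2c)^n .$$
Letting $N\to\infty$ gives $L\ge k/(D\beta)$.

In Euclidean space, an orthonormal basis has $k=n$ and $\beta=\sqrt n$. For traces, let $e_i$ move only the $i$-th location, by one unit. Then $k=m$ and $\beta=1$. These choices give the two bounds. ∎
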